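\documentclass[reprint,aps,physrev]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand*{\tran}{^{\mathsf{T}}}
\newcommand{\renyi}{R{\'e}nyi}

\begin{document}\frenchspacing

\title{A Short Solution of the Generalized Gaussian Information Bottleneck with Linear Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information bottleneck (IB) for jointly Gaussian variables is one of the few representation learning problems that can be solved exactly. Ngampruetikorn and Schwab extended its solution, for linear encoders with Gaussian noise, to \renyi\ information of order $0<q\le2$ and to Jeffreys information. Here we give a short, self-contained proof of their result for any Gaussian pair with nonsingular covariance. The Cauchy--Schwarz and Jensen inequalities reduce the optimization to a single mode, and a power series with positive coefficients solves that mode. The argument treats all of these measures at once and needs no matrix derivative, determinant identity or ansatz. It shows that the eigenmode encoder is a global minimum among noisy linear encoders of every dimension, and it explains why the critical tradeoff parameters do not depend on the measure. Two examples, for \renyi\ order two and for Jeffreys information, show that the restriction on the encoders cannot be dropped in general.
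\end{abstract}

\maketitle

\section{Information Bottleneck}

A useful representation keeps the part of the data that matters and discards the rest. The information bottleneck (IB) method~\cite{tishby} makes this requirement quantitative. Given data $X$ and a target $Y$, it looks for a stochastic encoding $T$ of $X$ that minimizes
\begin{equation}\label{eq:loss}
\mathcal{L}=\Omega(T;X)-\beta\,\Omega(T;Y).
\end{equation}
Here $\Omega$ measures statistical dependence, and $\beta>0$ sets the price of relevance against compression. In the original method $\Omega$ is Shannon information.

Chechik \emph{et al.}~\cite{chechik} solved the Shannon problem for jointly Gaussian $X$ and $Y$ by analyzing the stationary points of a log-determinant loss. The optimal encoder projects onto the eigenmodes of $\Sigma_{X|Y}\Sigma_X^{-1}$ and adds noise, and a mode with eigenvalue $\lambda$ switches on at $\beta=1/(1-\lambda)$. More recent accounts simplify the Shannon case by whitening the variables. Galstyan \emph{et al.}~\cite{galstyan} develop a geometric picture, and Tavakoli and Bose~\cite{tavakoli} give a brief computation of the weights, quoting Ref~\cite{chechik} for global optimality.

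Ngampruetikorn and Schwab~\cite{ns} found that, for noisy linear encoders, the same modes and the same thresholds appear when $\Omega$ is \renyi\ or Jeffreys information. Theirs is the only derivation of this result that we know. For each measure separately, it evaluates $\Omega$ by block-matrix algebra, differentiates the loss with respect to a mixing matrix, and solves the resulting matrix equation with a diagonal ansatz. The stationary point so obtained is not compared with nondiagonal encoders, and the monotonicity that makes the \renyi\ weights unique is supported by a plot.

In this work we prove the result by a direct inequality. Each measure is a sum, over canonical correlations, of a scalar function with positive Taylor coefficients. This positivity solves the problem for one mode. It also makes the optimal gain of a mode convex in its squared correlation, and convexity implies in three lines that no noisy linear encoder benefits from mixing modes. Sections~\ref{sec:measures} and~\ref{sec:main} contain the entire proof, and Secs~\ref{sec:renyi} and~\ref{sec:jeffreys} read off the explicit formulas.

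The tools are classical. Canonical correlations go back to Hotelling~\cite{hotelling}, and the matrix form of Jensen's inequality is known as Peierls' inequality~\cite{carlen}. Our key bound is a relative of the trace Young and Fenchel--Young inequalities~\cite{ando,farenick}, which can be obtained from majorization of singular values. We use Cauchy--Schwarz in place of majorization, as Baumgartner did for the matrix H\"older inequality~\cite{baumgartner}. None of these matrix inequalities is assumed below.

\section{Correlation Measures from Divergences}\label{sec:measures}

The measures of Ref~\cite{ns} have the form
\begin{equation}
\Omega(U;V)=\mathcal{D}(P_{UV}\parallel P_U\otimes P_V).
\end{equation}
\renyi\ information $I_q$ and Jeffreys information $J$ correspond to the divergences~\cite{renyi,jeffreys}
\begin{align}
\mathcal{R}_q(P\parallel Q)&=\frac{1}{q-1}\ln\int dQ\left(\frac{dP}{dQ}\right)^{q},\\
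\D_\mathrm{J}(P\parallel Q)&=\tfrac12\KL(P\parallel Q)+\tfrac12\KL(Q\parallel P),
\end{align}
where $\KL=\mathcal{R}_1$ is the Kullback--Leibler divergence. We take $0<q\le2$ and write $\bar q=1-q$. (For nonsingular Gaussian pairs $I_0$ vanishes identically, and $I_q$ can be infinite when $q>2$.) It is immediate from the definitions that these divergences are invariant under invertible changes of variables and additive over product distributions.

\subsection{Gaussian variables}

Let $(U,V)$ be Gaussian with nonsingular covariance. By invariance we may \emph{whiten} $U$ and $V$, that is, give each of them zero mean and identity covariance. We then rotate them to the singular vectors of $\Sigma_{UV}$. The result is a collection of independent scalar pairs, whose correlations $\rho_j\in[0,1)$ are the singular values, together with unpaired coordinates that contribute nothing. Additivity gives
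\begin{equation}\label{eq:spectral}
\Omega(U;V)=\sum_j f(\rho_j^2)=\tr f\big(I-\Sigma_{U|V}\Sigma_U^{-1}\big),
\end{equation}
where $f(\rho^2)$ is the information of one pair and $\tr f$ is the sum of $f$ over eigenvalues. The second equality holds because the matrix in it equals $\Sigma_{UV}\Sigma_{VU}$ after whitening, and whitening changes that matrix only by a similarity.

To find $f$, we rotate a pair by $45^\circ$. Its joint law becomes $N(0,1+\rho)\otimes N(0,1-\rho)$, while the product of its marginals stays standard. One-dimensional Gaussian integrals give
\begin{align*}
\mathcal{R}_q\big(N(0,\nu)\parallel N(0,1)\big)&=-\frac{\ln\nu}{2}+\frac{\ln[1+\bar q(\nu-1)]}{2\bar q},\\
\D_\mathrm{J}\big(N(0,\nu)\parallel N(0,1)\big)&=\frac{\nu+\nu^{-1}-2}{4}.
\end{align*}
Adding the values at $\nu=1\pm\rho$ and writing $s=\rho^2$, we obtain
\begin{align}
f_q(s)&=-\frac{\ln(1-s)}{2}+\frac{\ln(1-\bar q^2s)}{2\bar q},\label{eq:fq}\\
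f_\mathrm{J}(s)&=\frac{s}{2(1-s)},\label{eq:fJ}
\end{align}
with $q=1$ understood as a limit. On $0\le s<1$ both functions satisfy
\begin{equation}\label{eq:positive}
\begin{gathered}
f(0)=0,\qquad f'(s)=\sum_{k\ge0}\alpha_ks^k,\\
\alpha_k>0,\qquad \sum_{k\ge0}\alpha_k=\infty.
\end{gathered}
\end{equation}
Indeed $\alpha_k=(1-\bar q^{2k+1})/2$ with $-1\le\bar q<1$ in the \renyi\ case, and $\alpha_k=(k+1)/2$ in the Jeffreys case. In particular $f$ is nonnegative, strictly increasing and strictly convex. The proof uses nothing about $\Omega$ beyond Eqs~\eqref{eq:spectral} and~\eqref{eq:positive}.

\section{Optimal Linear Encoder for Gaussian Variables}\label{sec:main}

Let $(X,Y)$ be Gaussian with nonsingular covariance. As in Ref~\cite{ns}, we minimize Eq~\eqref{eq:loss} over the \emph{noisy linear encoders}
\begin{equation}\label{eq:linear}
T=AX+\xi,\qquad \xi\sim N(0,\Sigma_\xi).
\end{equation}
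The noise is independent of $(X,Y)$ and has nonsingular covariance. The dimension of $T$ and the rank of $A$ are arbitrary.

Let $\lambda_i\in(0,1]$ be the eigenvalues of $\Sigma_{X|Y}\Sigma_X^{-1}$. We choose left (row) eigenvectors $v_i$ with
\begin{equation}\label{eq:modes}
v_i\Sigma_Xv_j\tran=\delta_{ij},\qquad v_i\Sigma_{X|Y}v_j\tran=\lambda_i\delta_{ij},
\end{equation}
by taking $v_i\Sigma_X^{1/2}$ to be orthonormal eigenvectors of the symmetric matrix $\Sigma_X^{-1/2}\Sigma_{X|Y}\Sigma_X^{-1/2}$. For $u\ge0$ we define
\begin{equation}\label{eq:g}
g(u,\lambda)=\frac{cf'(cs)}{f'(s)},\quad c=1-\lambda,\quad s=\frac{u}{1+u},
\end{equation}
and we use $c_i$ and $s_i$ in the same way for each mode.

\medskip\noindent
\textbf{Theorem.}
\emph{Let $\Omega$ be $I_q$ with $0<q\le2$, or $J$. For every $\beta>0$, the minimum of $\mathcal{L}$ over all noisy linear encoders is attained by}
\begin{equation}\label{eq:optimal}
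T_i=\sqrt{u_i}\,v_iX+\xi_i,\qquad \xi\sim N(0,I).
\end{equation}
\emph{The weight $u_i$ is zero unless $\beta$ exceeds}
\begin{equation}\label{eq:critical}
\beta_c^{(i)}=\frac{1}{1-\lambda_i},
\end{equation}
\emph{in which case it is the unique positive root of $g(u_i,\lambda_i)=1/\beta$. For this encoder}
\begin{equation}\label{eq:values}
\Omega(T;X)=\sum_if(s_i),\qquad \Omega(T;Y)=\sum_if(c_is_i).
\end{equation}
\smallskip

We can check Eq~\eqref{eq:values} at once. By Eq~\eqref{eq:modes}, the encoder has $\Sigma_T=\diag(1+u_i)$, $\Sigma_{T|X}=I$ and $\Sigma_{T|Y}=\diag(1+\lambda_iu_i)$. The matrices in Eq~\eqref{eq:spectral} are therefore $\diag(s_i)$ and $\diag(c_is_i)$. It remains to find the best weights and to show that no other noisy linear encoder does better.

\subsection{One mode}\label{sec:one}

For $0\le c<1$ we define the optimal gain of a mode,
\begin{equation}\label{eq:h}
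h(c)=\sup_{0\le s<1}\,[\beta f(cs)-f(s)].
\end{equation}
The derivative of the bracket is $f'(s)(\beta g-1)$. If $c=0$, then $g=0$ and the maximum is at $s=0$. If $c>0$, Eq~\eqref{eq:positive} expresses $g$ as an average,
\begin{equation}
g=\sum_kp_kc^{k+1}\quad\text{with}\quad p_k=\frac{\alpha_ks^k}{f'(s)}.
\end{equation}
Raising $s$ moves weight to larger $k$, where $c^{k+1}$ is smaller. Explicitly, $s\,\partial_sp_k=p_k\sum_lp_l(k-l)$, and so for $s>0$
\begin{equation}\label{eq:monotone}
s\,\frac{\partial g}{\partial s}=\sum_{k>l}p_kp_l\,(k-l)(c^{k+1}-c^{l+1})<0,
\end{equation}
as in Chebyshev's sum inequality. Moreover $g=c$ at $s=0$, and $g\to0$ as $s\to1$ because $f'(s)$ diverges while $f'(cs)$ stays bounded.

The bracket thus has a unique maximizer. It is $s=0$ when $\beta c\le1$, and the unique root of $g=1/\beta$ otherwise. These are the weights in the theorem, so the encoder in Eq~\eqref{eq:optimal} has loss $-\sum_ih(c_i)$.

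We note that $h\ge0$ and $h(0)=0$. In addition $h$ is \emph{convex}, since Eq~\eqref{eq:h} is a supremum of convex functions of $c$.

\subsection{Many modes}\label{sec:many}

Let $\phi\ge0$ be convex on $[0,1)$, let $M$ be symmetric with eigenvalues in $[0,1)$, and let $e_j$ be orthonormal vectors. Then
\begin{equation}\label{eq:jensen}
\sum_j\phi(e_j\tran Me_j)\le\sum_je_j\tran\phi(M)e_j\le\tr\phi(M).
\end{equation}
The first step is Jensen's inequality in the eigenbasis of $M$. The second holds because $\phi(M)$ is positive semidefinite.

Now take any noisy linear encoder and whiten $X$, $Y$ and $T$. This preserves the form of Eq~\eqref{eq:linear}, and we keep the name $A$ for the new matrix. With $B=\Sigma_{XY}$ we have
\begin{equation*}
AA\tran=I-\Sigma_{T|X},\quad BB\tran=I-\Sigma_{X|Y},\quad \Sigma_{TY}=AB.
\end{equation*}
Hence $\tr f(AA\tran)=\Omega(T;X)$. Also $\tr h(B\tran B)=\sum_ih(c_i)$, because $B\tran B$ and $BB\tran$ share their nonzero eigenvalues.

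Let $\rho_j$ be the singular values of $AB$, with orthonormal left and right singular vectors $a_j$ and $b_j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\rho_j^2=(a_j\tran ABb_j)^2\le x_jy_j,
\end{equation}
where $x_j=a_j\tran AA\tran a_j$ and $y_j=b_j\tran B\tran Bb_j$ lie in $[0,1)$. Using in turn the monotonicity of $f$, the definition of $h$ and Eq~\eqref{eq:jensen}, we find
\begin{equation}\label{eq:chain}
\begin{aligned}
\beta\,\Omega(T;Y)&\le\sum_j\beta f(x_jy_j)\\
&\le\sum_jf(x_j)+\sum_jh(y_j)\\
&\le\tr f(AA\tran)+\tr h(B\tran B).
\end{aligned}
\end{equation}
That is, $\mathcal{L}\ge-\sum_ih(c_i)$. The encoder in Eq~\eqref{eq:optimal} attains this value, which completes the proof.\hfill$\square$

\section{\renyi\ Bottleneck}\label{sec:renyi}

Explicit formulas now follow by substitution. From Eq~\eqref{eq:fq},
\begin{equation}
f_q'(s)=\frac{q\,(1+\bar qs)}{2(1-s)(1-\bar q^2s)}.
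\end{equation}
The weight of an active mode therefore solves
\begin{equation}\label{eq:gq}
\frac1\beta=\frac{c}{1+\lambda u}\cdot
\frac{1+(1+\bar qc)u}{1+(1-\bar q^2c)u}\cdot
\frac{1+(1-\bar q^2)u}{1+(1+\bar q)u}.
\end{equation}
This is Eq~(21) of Ref~\cite{ns} with its nested fractions combined, and clearing denominators gives the cubic equation stated there. The information terms in Eq~\eqref{eq:values} become
\begin{align}
I_q(T;X)&=\frac{1}{2\bar q}\sum_i\ln\frac{1+(1-\bar q^2)u_i}{(1+u_i)^q},\\
I_q(T;Y)&=\frac{1}{2\bar q}\sum_i\ln\frac{1+(1-\bar q^2c_i)u_i}{(1+\lambda_iu_i)^{\bar q}(1+u_i)^q},
\end{align}
in agreement with Eqs~(24--25) of that work. At $q=1$ and at $q=2$ the last two factors of Eq~\eqref{eq:gq} equal one, and we recover the weights $u=(\beta c-1)/\lambda$ of Ref~\cite{chechik}.

\section{Jeffreys Bottleneck}\label{sec:jeffreys}

For Jeffreys information $f_\mathrm{J}'(s)=1/[2(1-s)^2]$, so that $g=c/(1+\lambda u)^2$. An active mode has weight
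\begin{equation}\label{eq:uJ}
u_i=\frac{\sqrt{\beta c_i}-1}{\lambda_i},
\end{equation}
and Eq~\eqref{eq:values} reads
\begin{equation}\label{eq:valuesJ}
J(T;X)=\frac12\sum_iu_i,\quad
J(T;Y)=\frac12\sum_i\frac{c_iu_i}{1+\lambda_iu_i}.
\end{equation}
Together with Eq~\eqref{eq:critical}, these are Eqs~(34--37) of Ref~\cite{ns}.

\section{Discussion \& Conclusion}

We have derived the \renyi\ and Jeffreys solutions for noisy linear encoders from one scalar property, Eq~\eqref{eq:positive}. The chain in Eq~\eqref{eq:chain} replaces both matrix stationarity calculations of Ref~\cite{ns} and justifies the diagonal ansatz, while Eq~\eqref{eq:monotone} proves the monotonicity that was read from a plot. The proof also shows why the transitions coincide. The threshold of a mode is set by $g(0,\lambda)=cf'(0)/f'(0)$, from which the choice of measure cancels.

The features of the information plane described in Ref~\cite{ns} follow from the same bound. A noisy linear encoder with no more $\Omega(T;X)$ than Eq~\eqref{eq:optimal} cannot have more $\Omega(T;Y)$, so Eq~\eqref{eq:values} traces the optimal frontier of this class as $\beta$ varies. If the smallest eigenvalue $\lambda_\mathrm{min}$ is less than one, then every $h(c_i)$ vanishes at $\beta=1/(1-\lambda_\mathrm{min})$. In that case Eq~\eqref{eq:chain} becomes the strong data processing inequality for noisy linear encoders,
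\begin{equation}
\Omega(T;Y)\le(1-\lambda_\mathrm{min})\,\Omega(T;X).
\end{equation}

The appendices contain two complements, neither of which is needed for the theorem. Appendix~\ref{appx:unique} shows that all optimal noisy linear encoders have the same $\Sigma_{X|T}$, so the transitions do not depend on which minimizer we select. Appendix~\ref{appx:nonlinear} concerns the class of encoders. For Shannon information, noisy linear encoders are known to be optimal among all encoders~\cite{globerson,chechik}. We show that this fails for $I_2$ and for $J$, so the restriction made in Ref~\cite{ns} and here is a necessary part of the statement. Park \emph{et al.}~\cite{park} found a similar failure for Shannon information with non-Gaussian stable variables. We do not determine the unrestricted \renyi\ or Jeffreys optimum.

\appendix

\section{Uniqueness of the linear solution}\label{appx:unique}

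We use the whitened variables of Sec~\ref{sec:many} and write $s_*(c)$ for the maximizer in Eq~\eqref{eq:h}. Since this maximizer is unique, $h(c)>0$ exactly when $s_*(c)>0$. An optimal encoder has equality at every step of Eq~\eqref{eq:chain}. The first two steps give $\rho_j^2=x_jy_j$ and $x_j=s_*(y_j)$.

The function $f$ is strictly convex and vanishes only at zero. Equality in Eq~\eqref{eq:jensen} therefore makes each $a_j$ an eigenvector of $AA\tran$, and makes $A\tran$ vanish on the vectors orthogonal to all the $a_j$. Hence the vectors $z_j=A\tran a_j$ are orthogonal, with $|z_j|^2=x_j$ and $A\tran A=\sum_jz_jz_j\tran$.

If $x_j>0$, equality in Eq~\eqref{eq:cs} gives $Bb_j=\sqrt{y_j/x_j}\,z_j$. Together with $B\tran z_j=\rho_jb_j$, this yields $BB\tran z_j=y_jz_j$. Finally $\sum_jh(y_j)=\tr h(BB\tran)$, and the terms with $x_j=0$ vanish. The nonzero $z_j$ must then span all eigenspaces of $BB\tran$ on which $h$ is positive. We conclude that
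\begin{equation}
\Sigma_{X|T}=I-A\tran A=I-s_*(BB\tran),
\end{equation}
which is the same for every optimal encoder.

\section{Nonlinear encoders}\label{appx:nonlinear}

In both examples $X$ and $Y$ are jointly Gaussian standard scalars with squared correlation $c=1-\lambda$.

\emph{\renyi\ information.} Take $q=2$, $c=1/4$ and $\beta=7$. The optimal noisy linear encoder has $u=1$, which gives $I_2(T;X)=\ln2$ and $I_2(T;Y)=\ln(1+1/7)$. Consider instead $S=\sgn X$. For this symmetric binary variable the definition of $I_2$ reduces to
\begin{equation}
I_2(S;V)=\ln\big(1+\E\big[\E[S|V]^2\big]\big).
\end{equation}
Thus $I_2(S;X)=\ln2$. By Cauchy--Schwarz,
\begin{equation}
\E\big[\E[S|Y]^2\big]\ge\E[SY]^2=\frac{2c}{\pi}=\frac{1}{2\pi}>\frac17,
\end{equation}
so $S$ has a strictly smaller loss.

\emph{Jeffreys information.} Take $c=1/5$ and $\beta>5$. By Eqs~\eqref{eq:uJ} and~\eqref{eq:valuesJ}, the minimum over noisy linear encoders is
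\begin{equation}\label{eq:linearJ}
-\beta f_\mathrm{J}(c)+\frac{2\sqrt{\beta c}-1}{2\lambda}.
\end{equation}
Let $T=\sqrt\beta X+\xi$ with standard noise, and put $\epsilon=1/\beta$. Let $S$ equal $T$ with probability $1-\epsilon$, and an independent sample from $P_T$ otherwise. For $V=X$ or $V=Y$, write $Q=P_T\otimes P_V$ and $L=dP_{TV}/dQ$. Replacing $T$ by $S$ leaves $Q$ unchanged and turns $L$ into $L_\epsilon=(1-\epsilon)L+\epsilon$.

For $V=X$, convexity gives $\KL(P_{SX}\parallel Q)\le\frac12\ln(1+\beta)$, and $L_\epsilon\ge\epsilon$ gives $\KL(Q\parallel P_{SX})\le\ln\beta$. Hence $J(S;X)\le\ln(1+\beta)$.

For $V=Y$, we have $2J(S;Y)=\E_Q[\psi(L_\epsilon)]$ with the convex function $\psi(t)=(t-1)\ln t$. Its tangent at $L$ gives
\begin{equation}
\psi(L_\epsilon)\ge(1-\epsilon)\psi(L)-\epsilon\,(L-2+L^{-1}).
\end{equation}
The squared correlation of $T$ and $Y$ is $r=c\beta/(1+\beta)<1/5$, and a Gaussian integral gives $\E_Q[L^{-1}]=(1-r)/\sqrt{1-4r}<3$. Therefore
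\begin{equation}
J(S;Y)\ge(1-\epsilon)f_\mathrm{J}(r)-\epsilon=f_\mathrm{J}(c)-O(1/\beta).
\end{equation}
The loss of $S$ is at most $-\beta f_\mathrm{J}(c)+O(\ln\beta)$, which lies below Eq~\eqref{eq:linearJ} for all sufficiently large $\beta$.

\begin{thebibliography}{99}

\bibitem{tishby}
N.~Tishby, F.~C.~Pereira, and W.~Bialek, The information bottleneck method, in \emph{37th Allerton Conference on Communication, Control and Computing} (1999), pp.~368--377.

\bibitem{chechik}
G.~Chechik, A.~Globerson, N.~Tishby, and Y.~Weiss, Information bottleneck for Gaussian variables, Journal of Machine Learning Research \textbf{6}, 165 (2005).

\bibitem{galstyan}
V.~Galstyan, A.~Tjalma, and P.~R.~ten Wolde, Intuitive dissection of the Gaussian information bottleneck method with an application to optimal prediction (2025), arXiv:2507.05183.

\bibitem{tavakoli}
H.~Tavakoli and B.~Bose, What should an information bottleneck encoder learn? Separating representation learning from rate control (2026), arXiv:2610.36255.

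\bibitem{ns}
V.~Ngampruetikorn and D.~J.~Schwab, Generalized information bottleneck for Gaussian variables (2023), arXiv:2303.17762.

\bibitem{hotelling}
H.~Hotelling, Relations between two sets of variates, Biometrika \textbf{28}, 321 (1936).

\bibitem{carlen}
E.~Carlen, Trace inequalities and quantum entropy: An introductory course, Contemporary Mathematics \textbf{529}, 73 (2010).

\bibitem{ando}
T.~Ando, Matrix Young inequalities, Operator Theory: Advances and Applications \textbf{75}, 33 (1995).

\bibitem{farenick}
D.~R.~Farenick and S.~M.~Manjegani, Young's inequality in semifinite von Neumann algebras (2003), arXiv:math/0303318.

\bibitem{baumgartner}
B.~Baumgartner, An inequality for the trace of matrix products, using absolute values (2011), arXiv:1106.6189.

\bibitem{renyi}
A.~R{\'e}nyi, On measures of entropy and information, in \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, Vol.~1 (1961), pp.~547--561.

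\bibitem{jeffreys}
H.~Jeffreys, An invariant form for the prior probability in estimation problems, Proceedings of the Royal Society of London A \textbf{186}, 453 (1946).

\bibitem{globerson}
A.~Globerson and N.~Tishby, \emph{On the optimality of the Gaussian information bottleneck curve}, technical report, Hebrew University of Jerusalem (2004).

\bibitem{park}
D.~Park, J.~Fahs, and M.~Assaad, On the information bottleneck for stable variables (2026), arXiv:2610.08007.

\end{thebibliography}

\end{document}
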